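\documentclass{article}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{The exact minimax regret in joint nonparametric estimation of a probability density and its convex support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, with the exact constant, the cost under logarithmic loss of not knowing the support of a density. The support is an arbitrary convex body $K\subset\R^d$, $d\ge2$, and the density $p$ is unknown, positive and H\"older continuous on $K$. The local minimax regret of $n$ successive density estimates is
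$$\Bigl(a\int_{\partial K}p^{\frac{d-1}{d+1}}\kappa^{\frac1{d+1}}\,d\sigma+o(1)\Bigr)\,n^{\frac{d-1}{d+1}},$$
where $\kappa$ is the Gauss curvature. The constant $a$ depends only on $d$ and on whether the regret is measured in expectation or in the worst case. One estimator attains the bound at every $p$ and $K$ under both criteria. We also find the exact smoothness threshold above which the formula holds. In contrast to regular parametric models, the two criteria have different constants. For uniform densities in the plane, the worst-case minimax regret is asymptotic to $3(2\pi^2n)^{1/3}$.

Moreover, the result settles the asymptotic form of Sylvester's problem in every dimension. If $\pi_n$ is the probability that $n$ random points of a convex body are in convex position, then $n^{2/(d-1)}\pi_n^{1/n}$ converges. Given convex position, the hull of the points concentrates near the bodies of maximal affine surface area.
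\end{abstract}

\section{Introduction}
A density with bounded support has two unknown parts: the set on which it lives, and its values on that set. An error in the first spoils estimates of the second near the boundary. On the real line, Hall \& Park (2002) correct a kernel estimator at the sample maximum. Moriyama (2017) estimates the two parts together. The endpoint is chosen so that the fitted law puts mass $1/(n+1)$ beyond the largest observation, a choice motivated by a prediction error, and a coordinatewise version treats hyper-rectangles. That work raises two questions. How well can the best joint estimator predict? What changes when the support is a curved set that finitely many endpoints cannot describe? We answer both for convex supports and logarithmic loss.

Let $X_1,\dots,X_n$ be $i.i.d.$ with density $p$ on $\R^d$, $d\ge2$. For $i\le n$, let $\widehat p_i$ be a probability density computed from $X_1,\dots,X_{i-1}$. The \emph{regret} of these estimators is
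\begin{equation}\label{regret}
\sum_{i=1}^n\log\frac{p(X_i)}{\widehat p_i(X_i)} .
\end{equation}
Its expectation is the sum of their Kullback--Leibler risks. This loss judges both parts of the problem at once: mass placed outside the support is wasted, and too little mass inside is heavily penalized. For a class $\cP$, let $R_{1,n}(\cP)$ be the minimax value of the expectation of \eqref{regret}, and let $R_{\infty,n}(\cP)$ be the minimax value of its essential supremum.

In a regular model with $k$ parameters, both quantities are asymptotic to $(k/2)\log n$ (Clarke \& Barron (1994), Rissanen (1996)). In nonparametric models, entropy methods give bounds with unspecified constants (Yang \& Barron (1999), Opper \& Haussler (1999), Cesa-Bianchi \& Lugosi (2001), Bilodeau et al.\ (2020)). Mourtada (2023) relates the regret of Gaussian models to intrinsic volumes. Density estimators for curved unknown supports were given by Berry \& Sauer (2017) and Bertin et al.\ (2023), and an exact constant for monotone boundaries in the Hausdorff distance by Korostelev et al.\ (1995). As far as we know, the first-order term of the regret has not been found for a nonparametric class of supports.

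For a convex body $K$ and a positive continuous function $f$, put
\begin{equation}\label{Omega}
\alpha:=\frac{d-1}{d+1},\qquad \Omega(f,K):=\int_{\partial K}f^{\alpha}\kappa^{1/(d+1)}\,d\sigma ,
\end{equation}
where $\sigma$ is surface measure and $\kappa$ is the generalized Gauss curvature. Thus $\Omega(1,K)$ is the affine surface area. We write $\Omega(p):=\Omega(p,K)$ for a density with support $K$. We prove that, for $q\in\{1,\infty\}$, the minimax regret near $p$ is
$$\{a_q\,\Omega(p)+o(1)\}\,n^{\alpha},$$
where $a_q\in(0,\infty)$ depends only on $d$ and $q$. No smoothness of $\partial K$ is assumed.

The worst-case regret is tied to the probability $\pi_n$ that $n$ uniform points of a convex body are in convex position. B\'ar\'any (1999) found the limit of $n^2\pi_n^{1/n}$ and the limit shape in the plane. In higher dimensions, B\'ar\'any (2001) bounded $n^{2/(d-1)}\pi_n^{1/n}$ between two positive constants. To our knowledge, the existence of the limit has remained open for $d\ge3$. It follows from our main result.

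Section 2 collects basic properties of the minimax regret. Section 3 defines the estimator and the constants $a_q$, and states the main theorems. Section 4 treats convex position, and Section 5 evaluates the regret for uniform densities. The proofs are in the appendices.

\section{Basic properties of the minimax regret}
Let $I_1(P\|Q)$ be the Kullback--Leibler divergence, and let $I_\infty(P\|Q):=\inf\{r:P\le e^rQ\}$. The \emph{radius} of a family $\fF$ of probability measures is
$$\rho_q(\fF):=\inf_Q\sup_{P\in\fF}I_q(P\|Q),\qquad q\in\{1,\infty\}.$$
Clearly $\rho_1\le\rho_\infty$. A sequence $\widehat p_1,\dots,\widehat p_n$ is the sequence of conditional densities of a joint density. Hence $R_{q,n}(\cP)=\rho_q\{p^{\otimes n}:p\in\cP\}$.

The radius $\rho_1(\fF)$ is the supremum, over finitely supported priors on $\fF$, of the mutual information between parameter and observation (Kemperman (1974)). The radius $\rho_\infty(\fF)$ is the supremum of $\log\int\max_jdP_j$ over finite subfamilies $\{P_j\}$ (Shtarkov (1987)). These formulas and the definition give three rules for both values of $q$.
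\begin{itemize}
\item[(R1)] The radius increases with $\fF$. It does not increase when one Markov kernel is applied to all members of $\fF$.
\item[(R2)] $\rho_q(\fF_1\cup\dots\cup\fF_m)\le\max_j\rho_q(\fF_j)+\log m$.
\item[(R3)] $\rho_q\{P_1\otimes P_2:P_1\in\fF_1,\ P_2\in\fF_2\}=\rho_q(\fF_1)+\rho_q(\fF_2)$.
\end{itemize}

Let $\cK$ be a family of Borel sets that agree outside a bounded set, and let $h\ge0$ be locally bounded. We write $\rho_q(h;\cK)$ for the radius of the Poisson processes with intensities $h1_L$, $L\in\cK$. Put $\cK\cap U:=\{L\cap U:L\in\cK\}$, and let $|\cdot|$ denote volume. Thinning, independence on disjoint sets, and (R1)--(R3) give the following.
\begin{itemize}
\item[(S1)] $\rho_q(h;\cK)$ increases with $h$. Also $\rho_q(h;\cK\cap U)\le\rho_q(h;\cK)$.
\item[(S2)] If the members of $\cK$ agree outside $U_1\cup\dots\cup U_m$, then $\rho_q(h;\cK)\le\sum_j\rho_q(h;\cK\cap U_j)$.
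\item[(S3)] If a homeomorphism $T$ of $\R^d$ multiplies all volumes by $J$, then $\rho_q(t;T\cK)=\rho_q(Jt;\cK)$ for constants $t>0$.
\item[(S4)] If $\cK$ consists of convex subsets of a box $B$, then $\rho_q(t;\cK)\le C_d\,(t|B|)^\alpha$.
\end{itemize}
To see (S4), take $B=[0,1]^d$ by (S3). For $L\subset L'$, the $I_\infty$ divergence between the two processes is $t|L'\setminus L|$. If $t\le1$, take $L'=B$. If $t>1$, use the fact that the convex subsets of $B$ have an $\varepsilon$-net in the Hausdorff distance $d_H$ of log-cardinality $C\varepsilon^{-(d-1)/2}$ (Bronshtein (1976)). Enlarging its members by $\varepsilon$ and mixing gives the bound $C\varepsilon^{-(d-1)/2}+Ct\varepsilon$. Then put $\varepsilon=t^{-2/(d+1)}$.

Finally, we recall Alexandrov's theorem (see Schneider (2014)): $\sigma$-almost every $x\in\partial K$ is a \emph{normal point}. This means that, in suitable orthonormal coordinates $(y,z)\in\R^{d-1}\times\R$ centred at $x$, the body is locally $\{z\ge u(y)\}$, where $u$ is convex and
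\begin{equation}\label{alex}
u(y)=\tfrac12y^TAy+o(|y|^2).
\end{equation}
One sets $\kappa(x):=\det A$. The function $\kappa$ is $\sigma$-integrable, so \eqref{Omega} is finite.

\section{An optimal joint estimator of the density and its support}
Fix a known convex body $D\subset\R^d$. For $\beta>0$ and $M>1$, let $\Sigma(\beta,M)$ consist of the functions $f\ge1/M$ on $D$ that extend to $\R^d$ with H\"older norm of order $\beta$ at most $M$. This class is compact in the uniform norm, and its $\varepsilon$-entropy is $O(\varepsilon^{-d/\beta})$ (van der Vaart \& Wellner (1996), Theorem 2.7.1).

\begin{assumption}
The density is $p_{f,K}:=f1_K/\int_Kf$, where $K\subset D$ is a convex body and $f\in\Sigma(\beta,M)$. None of $K$, $f$, $\beta$ and $M$ is known.
\end{assumption}

We use two neighborhoods of $p_{f,K}$, in which $L$ ranges over convex bodies:
\begin{align*}
\cN_\delta=\cN_\delta(f,K;\beta,M)&:=\Bigl\{p_{g,L}:g\in\Sigma(\beta,M),\ \sup_D|g-f|<\delta,\ L\subset D,\ d_H(L,K)<\delta\Bigr\},\\
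\cN_\delta^0&:=\{p_{f,L}:L\subset K,\ d_H(L,K)<\delta\}.
\end{align*}
In the smaller class $\cN^0_\delta$, only the support is unknown.

Table 1 defines the estimator $\widehat Q_n$, which depends only on $D$ and $n$. It is a mixture over local models. We make no claim about its computational cost.

\begin{table}[h]
\caption{Construction of the estimator}
\centering
\begin{tabular}{rp{0.85\textwidth}}
\hline
1.& Consider the classes $\cN_\delta(f_0,K_0;\beta,M)$ with rational $\delta,\beta,M$, where $f_0$ and $K_0$ range over countable dense sets of continuous functions on $D$ and of convex bodies in $D$. List as $\cP_1,\cP_2,\dots$ those that are nonempty and whose supports have volumes bounded away from zero.\\[3pt]
2.& For each $j$ and $q$, choose an absolutely continuous law $Q_{n,j,q}$ on $D^n$ with $I_q(p^{\otimes n}\|Q_{n,j,q})\le R_{q,n}(\cP_j)+1$ for all $p\in\cP_j$.\\[3pt]
3.& Put $\widehat Q_n:=\sum_{j\ge1}2^{-j-1}(Q_{n,j,1}+Q_{n,j,\infty})$, and output its conditional densities $\widehat p_1,\dots,\widehat p_n$.\\
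\hline
\end{tabular}
\end{table}

The constants come from a model problem on a paraboloid. Let $\varphi$ be a quadratic polynomial on $\R^{d-1}$ with positive definite Hessian, and let $W\subset\R^{d-1}$ be bounded and open. Let $\cC(\varphi,W)$ be the family of epigraphs of the convex functions $v$ such that $v\ge\varphi$ everywhere and $v=\varphi$ outside $W$. Such a function satisfies $v\le\sup_W\varphi$ on $W$, so these epigraphs agree outside a bounded set. With $\varphi_0(y):=|y|^2/2$, define
\begin{equation}\label{aq}
\psi_q(R):=\rho_q\bigl(1;\cC(\varphi_0,(0,R)^{d-1})\bigr),\qquad a_q:=\sup_{R>0}\frac{\psi_q(R)}{R^{d-1}} .
\end{equation}

\subsection{Asymptotic properties}
Define the smoothness thresholds
$$\beta_1:=\frac d{d-1},\qquad\beta_\infty:=\max\Bigl\{\frac d{d-1},\frac{2d}{d+1}\Bigr\}.$$
Both are at most $2$.

\begin{theorem}\label{main}
Let $q\in\{1,\infty\}$. Then $0<a_q<\infty$, and under Assumption 1 the following hold.

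$(i)$ For every $\delta>0$,
$$\liminf_{n\to\infty}n^{-\alpha}R_{q,n}(\cN_\delta^0)\ge a_q\,\Omega(p_{f,K}).$$

$(ii)$ If $\beta>\beta_q$, then
$$\lim_{\delta\to0}\limsup_{n\to\infty}\,n^{-\alpha}\sup_{p\in\cN_\delta}I_q(p^{\otimes n}\|\widehat Q_n)=a_q\,\Omega(p_{f,K}).$$
\end{theorem}
{\it Proof.} See the appendices.\medskip

Thus $\widehat Q_n$ does as well, to first order, as the best estimator that is told $f$ and a small neighborhood of $K$. The condition on $\beta$ is also necessary.

\begin{theorem}\label{sharp}
Let $\beta\le\beta_q$, and let Assumption 1 hold with $f\in\Sigma(\beta,M')$ for some $M'<M$. There is $c>0$ such that, for every $\delta>0$,
$$\liminf_{n\to\infty}n^{-\alpha}R_{q,n}(\cN_\delta)\ge a_q\,\Omega(p_{f,K})+c .$$
If $\beta<\beta_q$, the left side is infinite.
\end{theorem}
{\it Proof.} See the appendices.\medskip

The local result determines the global minimax regret.

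\begin{cor}\label{global}
Let $\beta>\beta_q$, let $\mathcal F$ be any nonempty subset of $\Sigma(\beta,M)$, and let $0<v_0<|D|$. Let $\cP$ consist of the densities $p_{f,K}$ with $f\in\mathcal F$ and $K\subset D$ a convex body of volume at least $v_0$. Then
$$R_{q,n}(\cP)=\Bigl\{a_q\sup_{p\in\cP}\Omega(p)+o(1)\Bigr\}n^\alpha,$$
and $\widehat Q_n$ attains this value asymptotically.
\end{cor}
{\it Proof.} See the appendices.

\begin{remark}
In $\cN_\delta$ and in the class $\cP$ above, a support can be enlarged slightly to the intersection of $D$ with a rational polytope. The maximized likelihood is therefore a supremum over a countable subfamily. For these classes $R_{\infty,n}$ is thus the usual minimax regret over all individual sequences.
\end{remark}

\begin{remark}
By convexity, the single estimator $n^{-1}\sum_i\widehat p_i$ has Kullback--Leibler risk at most $\{a_1\sup_\cP\Omega+o(1)\}n^{-2/(d+1)}$ on $\cP$. We do not claim that this constant is optimal at a single sample size.
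\end{remark}

\begin{remark}\label{vertices}
The expected number of vertices of the convex hull of the sample is $\{c_d\Omega(p)+o(1)\}n^\alpha$, with an explicit constant $c_d$ (B\"or\"oczky et al.\ (2010), Corollary 3.2). So when $\Omega(p)>0$, each extreme observation costs $a_q/c_d$ nats in the local minimax sense, whatever the density and the support. For a hyper-rectangle or any other polytope, $\Omega(p)=0$.
\end{remark}

\section{Random points in convex position}
In this section $f$ is a positive continuous probability density on $D$. Let $\pi_k$ be the probability that $k$ independent points drawn from $f$ are in convex position, that is, all of them are vertices of their hull. Put $\pi_0:=1$, let $\cK(D)$ be the family of convex bodies in $D$, and define
$$Z(t):=\sum_{k\ge0}\frac{t^k\pi_k}{k!},\qquad\Omega^*(f):=\sup_{K\in\cK(D)}\Omega(f,K).$$

\begin{theorem}\label{efron}
For every $t>0$,
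$$\rho_\infty(tf;\cK(D))=\log Z(t)\qquad\text{and}\qquad\rho_1(tf;\cK(D))\le\log Z(t/e).$$
Moreover, $\log Z(t)\sim a_\infty\Omega^*(f)\,t^\alpha$ as $t\to\infty$, and $a_1\le e^{-\alpha}a_\infty$.
\end{theorem}
{\it Proof.} See the appendices.\medskip

The inequality rests on Efron's (1965) identity between the mass outside the hull and the number of its vertices. This identity is the multivariate form of the relation $E[1-F(X_{(n)})]=1/(n+1)$ behind Moriyama's estimating equation. Here it yields a rule whose expected regret is exactly the same for every support.

\begin{theorem}\label{sylvester}
For every $d\ge2$,
$$\lim_{n\to\infty}n^{2/(d-1)}\pi_n^{1/n}=\frac1e\bigl\{e\,\alpha\,a_\infty\,\Omega^*(f)\bigr\}^{(d+1)/(d-1)} .$$
The supremum $\Omega^*(f)$ is attained. For every $\varepsilon>0$ there is $c>0$ with the following property for all large $n$. Conditionally on convex position, the hull of the $n$ points lies within Hausdorff distance $\varepsilon$ of a maximizer of $\Omega(f,\cdot)$ with probability at least $1-e^{-cn}$.
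\end{theorem}
{\it Proof.} See the appendices.

\section{Uniform densities and the planar constant}
Let $\omega_k$ be the volume of the unit ball of $\R^k$. The affine isoperimetric inequality states that $\Omega(1,K)\le d\,\omega_d^{2/(d+1)}|K|^\alpha$ for every convex body, with equality for ellipsoids (see Hug (1996)). Hence ellipsoids are least favorable among uniform densities.

For uniform points in a planar convex body $D$, B\'ar\'any (1999) proved that
$$n^2\pi_n^{1/n}\to\frac{e^2}{4|D|}\max_{K\subset D}\Omega(1,K)^3 .$$
Comparison with Theorem \ref{sylvester} gives $a_\infty=3\cdot4^{-1/3}$ for $d=2$. Corollary \ref{global} and Theorem \ref{efron} now give the following.

\begin{cor}
Suppose that $D$ contains an ellipsoid of volume greater than $v_0>0$. Let $\mathcal U$ be the class of uniform densities on the convex bodies in $D$ of volume at least $v_0$. Then
$$R_{q,n}(\mathcal U)\sim a_q\,d\,\omega_d^{2/(d+1)}\,n^{(d-1)/(d+1)} .$$
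In the plane,
$$R_{\infty,n}(\mathcal U)\sim3(2\pi^2n)^{1/3}\qquad\text{and}\qquad R_{1,n}(\mathcal U)\le\{3+o(1)\}(2\pi^2n/e)^{1/3}.$$
\end{cor}

Since $c_2=(2/3)^{1/3}\Gamma(5/3)$, the worst-case cost in Remark \ref{vertices} is about $2.40$ nats per extreme observation in the plane. We have no closed form for $a_1$, or for $a_\infty$ when $d\ge3$.

\section{Appendices: Proofs}
We drop the index $q$ when an argument applies to both values. The symbol $B(x,r)$ denotes an open ball. Positive continuous functions on $D$ are extended to positive continuous functions on $\R^d$. The reduction to a paraboloid follows a pattern familiar from polytopal approximation (Gruber (1993)), and Step 2 in the proof of Lemma \ref{local} adapts the parallel-body covering of Dudley (1974).

\subsection*{The Poisson problem}

\begin{lemma}\label{parab}
We have $0<a<\infty$. If $\varphi$ has Hessian $A>0$ and $W$ is an open ball, then
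$$\lim_{t\to\infty}t^{-\alpha}\rho(t;\cC(\varphi,W))=a(\det A)^{1/(d+1)}|W| .$$
\end{lemma}
{\it Proof.} Let $W_1,\dots,W_m$ be disjoint open subsets of a bounded open set $V$, and let $v_j$ define a member of $\cC(\varphi,W_j)$. Then $\max_jv_j$ is convex, equals $v_j$ on $W_j$, and equals $\varphi$ elsewhere. By (R3),
\begin{equation}\label{super}
\rho(t;\cC(\varphi,V))\ge\sum_j\rho(t;\cC(\varphi,W_j)).
\end{equation}
The maps $(y,z)\mapsto(y+b,z+b^Ty+|b|^2/2)$ preserve volume, convexity and the epigraph of $\varphi_0$. Hence $\rho(t;\cC(\varphi_0,V))$ is unchanged when $V$ is translated. So \eqref{super} gives $\psi(R')\ge\lfloor R'/R\rfloor^{d-1}\psi(R)$, and therefore $\psi(R)/R^{d-1}\to a$ as $R\to\infty$.

The sets in \eqref{aq} agree outside a box of volume $CR^{d+1}$. Thus $\psi(R)\le CR^{d-1}$ by (S2) and (S4). Also $\psi(R)>0$, because the family contains two different laws. Hence $0<a<\infty$.

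By (S3) applied to $(y,z)\mapsto(\lambda y,\lambda^2z)$, a cube $V$ of side $s$ satisfies
$$\rho(t;\cC(\varphi_0,V))=\psi(st^{1/(d+1)})\sim a|V|t^\alpha .$$
The relation $\rho(t;\cC(\varphi_0,V))\sim a|V|t^\alpha$ extends to an open ellipsoid $V$. For the lower bound, nearly fill $V$ with finitely many disjoint cubes and use \eqref{super}. For the upper bound, put $V$ in a large cube, nearly fill the rest of that cube with disjoint cubes, and use \eqref{super} again.

Finally, replace $y$ by $A^{1/2}y$ and subtract an affine function of $y$ from $z$. This sends $\cC(\varphi,W)$ to $\cC(\varphi_0,A^{1/2}W)$ and multiplies volumes by $(\det A)^{1/2}$. The limit is therefore $a(\det A)^{(1-\alpha)/2}|W|$, and $(1-\alpha)/2=1/(d+1)$. \eop

Let $\cK_\delta=\cK_\delta(K)$ be the family of convex bodies $L$ with $d_H(L,K)<\delta$. Let $\cK_\delta^0$ be the subfamily with $L\subset K$.

\begin{lemma}\label{local}
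For every convex body $K$ and every positive continuous $f$,
\begin{align}
\lim_{\delta\to0}\limsup_{t\to\infty}t^{-\alpha}\rho(tf;\cK_\delta)&\le a\,\Omega(f,K),\label{up}\\
\liminf_{t\to\infty}t^{-\alpha}\rho(tf;\cK_\delta^0)&\ge a\,\Omega(f,K)\qquad(\delta>0).\label{low}
\end{align}
Inequality \eqref{up} also holds for a nonempty compact convex set $K$ without interior points, if we set $\Omega(f,K):=0$.
\end{lemma}
{\it Proof.} The last assertion follows from (S4), since all members of $\cK_\delta$ then lie in a box of volume $O(\delta)$. So let $K$ be a convex body, and put $w:=af^\alpha\kappa^{1/(d+1)}$ on $\partial K$. For open $U$, define
$$\Phi(U):=\lim_{\delta\to0}\limsup_{t\to\infty}t^{-\alpha}\rho(tf;\cK_\delta\cap U).$$
By convexity, every $L\in\cK_\delta$ agrees with $K$ outside the $\delta$-neighborhood of $\partial K$. Hence (S2) gives
\begin{equation}\label{cover}
\Phi(\R^d)\le\sum_j\Phi(U_j)\quad\text{for every finite open cover $(U_j)$ of $\partial K$.}
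\end{equation}

Call $x\in\partial K$ \emph{good} if it is normal, is a Lebesgue point of $w$ with respect to $\sigma$, and satisfies $\sigma(B(x,r))\sim\omega_{d-1}r^{d-1}$ as $r\to0$. Almost every point is good. We use the Vitali--Besicovitch theorem (Mattila (1995), Theorem 2.8): if a family of closed balls contains arbitrarily small balls centred at every good point, then some countable disjoint subfamily covers $\sigma$-almost all of $\partial K$. We only use balls whose bounding spheres are $\sigma$-null. This excludes countably many radii at each centre.

\medskip\noindent\textit{Step 1: the upper bound at a good point.} Use the coordinates of \eqref{alex}. Fix $0<\eta<1$, put $\tau:=\eta^3/20$, and let
$$\varphi(y):=\tfrac12y^T(A+\eta I)y-\tau r^2 .$$
Take $r$ small and then $\delta$ small. In the cylinder $\{|y|\le2r,\ |z|<r\}$, every $L\in\cK_\delta$ is the epigraph of a convex function $v_L$ with $|v_L(y)-\frac12y^TAy|\le\tau r^2$. The volume-preserving map $(y,z)\mapsto(y,z+\eta|y|^2/2)$ replaces $v_L$ by a convex function $v$ with
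$$\varphi\le v\le\varphi+2\tau r^2\qquad(|y|\le2r).$$

Let $\ell$ be an affine function supporting $v$ at a point $y_0$ with $|y_0|<r$. The set $\{\ell\ge\varphi\}$ is convex and contains $y_0$. Suppose it contained a point at distance $\eta r$ from $y_0$. Since the Hessian of $\varphi$ is at least $\eta I$, at the midpoint we would have $\ell-\varphi\ge\eta^3r^2/8>2\tau r^2$. This contradicts $\ell\le v$. Hence $\ell<\varphi$ outside $W:=\{|y|<(1+\eta)r\}$.

The supremum of $\varphi$ and all these functions $\ell$ therefore defines a member of $\cC(\varphi,W)$, and it equals $v$ for $|y|<r$. By (S1), (S3) and Lemma \ref{parab},
$$\Phi(B(x,r))\le a\Bigl(\sup_{B(x,r)}f\Bigr)^\alpha\det(A+\eta I)^{1/(d+1)}\,\omega_{d-1}\{(1+\eta)r\}^{d-1}.$$
Since $\eta$ is arbitrary, for each $\varepsilon>0$ and all sufficiently small $r$ we obtain
\begin{equation}\label{goodball}
\Phi(B(x,r))\le\int_{B(x,r)}(w+\varepsilon)\,d\sigma .
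\end{equation}

\noindent\textit{Step 2: sets of small area.} Let $E\subset\partial K$ be compact with $\sigma(E)\le\varepsilon\le1$. We show that $E$ has a finite open cover $(U_j)$ with
\begin{equation}\label{bad}
\sum_j\Phi(U_j)\le C\varepsilon^{1-\alpha},
\end{equation}
where $C$ depends only on $K$ and $f$.

Let $S$ be the set of points at distance $\varepsilon$ from $K$. It is a $C^1$ convex surface, and we denote its surface measure by $\sigma'$. The nearest-point map $\Pi:S\to\partial K$ is onto and $1$-Lipschitz. Put $E':=\Pi^{-1}(E)$. Then $\sigma'(S\setminus E')\ge\sigma(\partial K\setminus E)$, so Steiner's formula gives
$$\sigma'(E')\le\sigma(E)+\sigma'(S)-\sigma(\partial K)\le C\varepsilon .$$
Take a maximal $s$-separated set $(\xi_j)$ in the compact set $E'$. For small $s$, the disjoint sets $S\cap B(\xi_j,s/2)$ have area at least $cs^{d-1}$, where $c$ depends only on $d$, and their union has area at most $\sigma'(E')+\varepsilon$. So there are at most $C\varepsilon s^{-(d-1)}$ points $\xi_j$.

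Let $\xi\in E'$ satisfy $|\xi-\xi_j|\le s$. Put $x:=\Pi\xi$ and $x_j:=\Pi\xi_j$. Then $\nu:=(\xi-x)/\varepsilon$ and $\nu_j:=(\xi_j-x_j)/\varepsilon$ are outer unit normals at $x$ and $x_j$. We have $|x-x_j|\le s$ and $|\nu-\nu_j|\le2s/\varepsilon$, and hence
$$0\ge\langle x-x_j,\nu_j\rangle\ge\langle x-x_j,\nu_j-\nu\rangle\ge-2s^2/\varepsilon .$$
All these points $x$ thus lie in an open box $U_j$ of volume $Cs^{d+1}/\varepsilon$. By (S4), $\Phi(U_j)\le Cs^{d-1}\varepsilon^{-\alpha}$. Summing over $j$ proves \eqref{bad}.

\medskip\noindent\textit{Step 3: proof of \eqref{up}.} The covering theorem gives finitely many disjoint open balls that satisfy \eqref{goodball} and cover $\partial K$ except for a compact set of area at most $\varepsilon$. By \eqref{cover} and \eqref{bad},
$$\Phi(\R^d)\le a\Omega(f,K)+\varepsilon\sigma(\partial K)+C\varepsilon^{1-\alpha}.$$
Now let $\varepsilon\to0$.

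\medskip\noindent\textit{Step 4: proof of \eqref{low}.} Let $\cK[U]$ be the family of convex bodies $L$ with $K\setminus U\subset L\subset K$, and put
$$\Psi(U):=\liminf_{t\to\infty}t^{-\alpha}\rho(tf;\cK[U]).$$
Let $x$ be a good point with $A>0$. Take $0<\eta<1/4$ with $A-\eta I>0$, and now put
$$\varphi(y):=\tfrac12y^TAy+\tfrac\eta2(r^2-|y|^2),\qquad W:=\{|y|<(1-\eta)r\}.$$
For small $r$, we have $u<\varphi$ on $W$ and $u>\varphi$ on $\{|y|=(1+\eta)r\}$. For $v$ defining a member of $\cC(\varphi,W)$, let
$$L_v:=K\setminus\{(y,z):|y|<(1+\eta)r,\ z<v(y)\}.$$

This set is convex. Indeed, if $\ell\le v$ is affine, then the convex set $K\cap\{z<\ell(y)\}$ does not meet $\{|y|=(1+\eta)r\}$. It therefore lies entirely inside or entirely outside that cylinder. So $L_v$ is the intersection of $K$ with the half-spaces $\{z\ge\ell(y)\}$ of the first kind.

The removed set has height $O(r^2)$, so $L_v\in\cK[B(x,(1+2\eta)r)]$ for small $r$. In $W\times(-r,r)$ the set $L_v$ coincides with the epigraph of $v$, and the members of $\cC(\varphi,W)$ agree outside this region. By (S1), (S2) and Lemma \ref{parab},
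$$\Psi(B(x,(1+2\eta)r))\ge a\Bigl(\inf_{B(x,2r)}f\Bigr)^\alpha\det(A-\eta I)^{1/(d+1)}\,\omega_{d-1}\{(1-\eta)r\}^{d-1}.$$
Hence, for each $\varepsilon>0$ and all sufficiently small $r$,
\begin{equation}\label{lowball}
\Psi(B(x,r))\ge\int_{B(x,r)}(w-\varepsilon)\,d\sigma .
\end{equation}
At a good point with $\det A=0$, \eqref{lowball} holds because its right side is negative for small $r$.

Choose finitely many balls $U_j$ with disjoint closures that satisfy \eqref{lowball} and carry all but $\varepsilon$ of $\int w\,d\sigma$. Take their diameters smaller than $\delta$ and than the diameter of $K$. If $L_j\in\cK[U_j]$, then $L:=\bigcap_jL_j$ equals $L_j$ in $U_j$ and equals $K$ elsewhere. It contains the nonempty sets $K\cap\partial U_j$, so $L\in\cK_\delta^0$. By (R3), the left side of \eqref{low} is at least
$$\sum_j\Psi(U_j)\ge a\Omega(f,K)-\varepsilon-\varepsilon\sigma(\partial K).$$
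Let $\varepsilon\to0$. \eop

\subsection*{Unknown density and fixed sample size}
The unknown density will be confined to a binary regression problem. The next bound uses the standard arguments of Yang \& Barron (1999), Opper \& Haussler (1999) and Cesa-Bianchi \& Lugosi (2001).

\begin{lemma}\label{labels}
Let $\Theta$ be a class of continuous functions $D\to[c,1-c]$, $c>0$, whose $\varepsilon$-entropy in the uniform norm is $O(\varepsilon^{-d/\beta})$, where $\beta>\beta_q$. Given $x_1,\dots,x_m$, let $Y_i$ be independent Bernoulli variables with means $\theta(x_i)$. The radius $\rho_q$ of these laws, $\theta\in\Theta$, is $o(m^\alpha)$ uniformly in $x_1,\dots,x_m$. The bound is attained by laws that depend measurably on $x_1,\dots,x_m$.
\end{lemma}
{\it Proof.} Put $\gamma:=d/\beta$ and $\varepsilon:=m^{-1/(\gamma+2)}$, and take an $\varepsilon$-net of $\Theta$. For $q=1$, the uniform mixture over the net gives the bound $C\varepsilon^{-\gamma}+Cm\varepsilon^2=O(m^{\gamma/(\gamma+2)})$.

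For $q=\infty$, consider the $\varepsilon$-ball about a net point $\theta_0$. The log-likelihood ratio of $\theta$ to $\theta_0$ equals
$$\sum_i\{Y_i-\theta_0(x_i)\}\{\operatorname{logit}\theta(x_i)-\operatorname{logit}\theta_0(x_i)\}$$
minus a nonnegative constant. Let $G$ be the supremum of this sum over the ball. The corresponding laws have radius at most $\log E_{\theta_0}e^G$. By the bounded differences inequality, this is at most $E_{\theta_0}G+Cm\varepsilon^2$. Dudley's entropy bound, truncated at $\tau:=m^{-1/\gamma}$, gives
$$E_{\theta_0}G\le Cm\tau+C\sqrt m\int_\tau^\varepsilon s^{-\gamma/2}\,ds .$$
With (R2), we get $\rho_\infty\le C(m^{\gamma/(\gamma+2)}+m^{1-1/\gamma})\log(m+1)$. This radius is attained by the normalized maximum likelihood, which is measurable in the design.

Finally, $\gamma/(\gamma+2)<\alpha$ exactly when $\beta>d/(d-1)$, and $1-1/\gamma<\alpha$ exactly when $\beta>2d/(d+1)$. \eop

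\begin{lemma}\label{depois}
Let $\mathcal H$ be a family of nonnegative functions with $0<\int h\le1$, and put $\cP:=\{h/\int h:h\in\mathcal H\}$. Suppose that $R_{\infty,m}(\cP)=o(m)$. For fixed $0<\varepsilon<1$, the Poisson processes with intensities $(1-\varepsilon)nh$, $h\in\mathcal H$, have radius at most $R_{q,n}(\cP)+O(\log n)$.
\end{lemma}
{\it Proof.} Define $Q$ by choosing $m\ge0$ with probability $1/\{(m+1)(m+2)\}$, and then drawing $m$ points from a law that attains $R_{q,m}(\cP)$ up to $1$. Let $N$ be the number of points of the Poisson process, and put $b_m:=R_{q,m}(\cP)+1+2\log(m+2)$. The divergence from $Q$ is at most $Eb_N$ if $q=1$, and at most $\sup_m\{b_m+\log P[N=m]\}$ if $q=\infty$. The sequence $b_m$ is increasing and is $o(m)$. For $m\ge n$, Chernoff's bound gives $P[N\ge m]\le e^{-cm}$, where $c>0$ depends only on $\varepsilon$. Both expressions are therefore at most $b_n+o(1)$. \eop

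The condition $R_{\infty,m}=o(m)$ holds for every subclass of $\cN_\delta$ when $\delta$ is small. Indeed, by compactness, for each $\eta>0$ there are finitely many densities $p'$ such that every $p\in\cN_\delta$ satisfies $p\le e^\eta p'$ for one of them.

\medskip\noindent\textbf{Proof of Theorem \ref{main}}\medskip

Lemma \ref{parab} gives $0<a<\infty$. Put $\bar f:=f/\int_Kf$, so that $\Omega(\bar f,K)=\Omega(p_{f,K})$.

$(i)$ We may take $\delta$ small. Apply Lemma \ref{depois} to $\{\bar f1_L:L\in\cK_\delta^0\}$ and use \eqref{low}. The lower limit is at least $(1-\varepsilon)^\alpha a\Omega(p_{f,K})$. Let $\varepsilon\to0$.

$(ii)$ Fix $0<\varepsilon<1/10$. For small $\delta$, every $p_{g,L}\in\cN_\delta$ satisfies $(1-\varepsilon)\bar f\le g/\int_Lg\le(1+\varepsilon)\bar f$ on $D$. The functions
$$\theta_{g,L}:=\frac{g}{(1+2\varepsilon)\bar f\int_Lg}$$
then form a class to which Lemma \ref{labels} applies.

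Consider the following auxiliary experiment. Observe a Poisson process with intensity $t\bar f1_L$, where $t:=(1+\varepsilon)(1+2\varepsilon)n$. If it has at most $3n$ points, observe also an independent Bernoulli label with mean $\theta_{g,L}(x)$ at each point $x$. Combine a nearly optimal law for the points with the conditional law of Lemma \ref{labels} for the labels. This shows that the experiment has radius
\begin{equation}\label{aux}
r_n\le\rho(t\bar f;\cK_\delta)+o(n^\alpha).
\end{equation}

Apply the following kernel. If there are at most $3n$ points and at least $n$ of them have label $1$, output $n$ of the latter, chosen at random and in random order. Otherwise output a symbol $*$. If all points were labelled, those with label $1$ would form a Poisson process with intensity $(1+\varepsilon)np_{g,L}$, independent of those with label $0$. The expected total number of points is at most $2n$. So the output has law
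$$s\,p_{g,L}^{\otimes n}+(1-s)\delta_*,$$
where $s=s(g,L)\ge s_n$ and $s_n\to1$.

Given any law for this output, condition it on the complement of $*$. For $q=1$, (R1) and the chain rule give $R_{1,n}(\cN_\delta)\le r_n/s_n$. For $q=\infty$, (R1) and the definition give $R_{\infty,n}(\cN_\delta)\le r_n-\log s_n$. Use \eqref{aux} and \eqref{up}, letting $\delta\to0$ and then $\varepsilon\to0$. We obtain
\begin{equation}\label{upiid}
\lim_{\delta\to0}\limsup_{n\to\infty}n^{-\alpha}R_{q,n}(\cN_\delta(f,K;\beta,M))\le a_q\Omega(p_{f,K}).
\end{equation}

Choose rational $\beta'\in(\beta_q,\beta]$ and rational $M'$ with $\Sigma(\beta,M)\subset\Sigma(\beta',M')$. For every small $\delta$, some class in Table 1 satisfies
$$\cN_{\delta/6}(f,K;\beta,M)\subset\cP_j\subset\cN_\delta(f,K;\beta',M').$$
On $\cP_j$ we have $I_q(p^{\otimes n}\|\widehat Q_n)\le R_{q,n}(\cP_j)+1+(j+1)\log2$, and $j$ does not depend on $n$. So \eqref{upiid} for $(\beta',M')$ gives the upper bound in $(ii)$. The reverse inequality follows from $(i)$. \eop

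\noindent\textbf{Proof of Theorem \ref{sharp}}\medskip

Fix a closed cube $G$ in the interior of $K$. We may take $\delta$ so small that every $L\in\cK^0_\delta$ contains $G$. Divide $G$ into cubes of side $b\le1$ with corners $x_j$. Let $\chi\ne0$ be a smooth function with integral zero and support in $(0,1)^d$. For signs $s=(s_j)$, put
$$g_s(x):=f(x)+c_0b^\beta\sum_js_j\,\chi\bigl((x-x_j)/b\bigr).$$
For a small $c_0>0$ that does not depend on $b$ or $\delta$, all $g_s$ belong to $\Sigma(\beta,M)$. They converge uniformly to $f$ as $b\to0$, and $\int_Lg_s=\int_Lf$.

Consider the Poisson processes with intensities $tg_s1_L/\int_Kf$, $L\in\cK_\delta^0$. They form a product family. One factor, outside $G$, has radius $\rho(t\bar f;\cK_\delta^0)$. Each of the other $|G|b^{-d}$ factors consists of two laws. If two laws are at total variation distance $\tau$, then $\rho_\infty=\log(1+\tau)$, and $\rho_1\ge\tau^2/2$ by Pinsker's inequality.

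First take $b\asymp t^{-1/(2\beta+d)}$. The two intensities $h_\pm$ in a small cube satisfy $\int(\sqrt{h_+}-\sqrt{h_-})^2\asymp1$. The Hellinger affinity of the two laws is $\exp\{-\frac12\int(\sqrt{h_+}-\sqrt{h_-})^2\}$, so $\tau\ge c$. By (R3), the small cubes add at least $ct^{d/(2\beta+d)}$ to either radius.

Next take $b\asymp t^{-1/d}$. Consider the event that a small cube contains exactly one point, and that the rescaled $\chi$ is positive at that point. It shows that $\tau\ge cb^\beta$. So the small cubes add at least $ct^{1-\beta/d}$ to $\rho_\infty$.

If $\beta\le\beta_q$, one of the exponents available for $\rho_q$ is at least $\alpha$. If $\beta<\beta_q$, one of them exceeds $\alpha$. The constants $c$ do not depend on $\delta$. Now \eqref{low} and Lemma \ref{depois} complete the proof. \eop

\noindent\textbf{Proof of Corollary \ref{global}}\medskip

Consider the pairs $(f,K)$ with $f$ in the closure of $\mathcal F$, $K\subset D$ and $|K|\ge v_0$. They form a compact set by the Blaschke selection theorem. Cover it by finitely many neighborhoods given by Theorem \ref{main}$(ii)$. Since $\Omega(p_{f,K})$ is continuous in $f$, this proves the upper bound for $\widehat Q_n$.

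If $f\in\mathcal F$ and $|K|>v_0$, then $\cN_\delta^0\subset\cP$ for small $\delta$, and Theorem \ref{main}$(i)$ applies. It remains to show that bodies with $|K|=v_0$ do not increase the supremum of $\Omega$. Choose $x_0\in\partial K$ in the interior of $D$, and points $x_j\in D\setminus K$ with $x_j\to x_0$. The bodies $K_j:=\operatorname{conv}(K\cup\{x_j\})$ converge to $K$ and have volume greater than $v_0$.

Let $x\ne x_0$ be a normal point of $K$ with $\kappa(x)>0$. Its unique supporting hyperplane meets $K$ only at $x$. Hence, for large $j$, all supporting half-spaces of $K$ at points near $x$ contain $x_j$, and $K_j$ coincides with $K$ near $x$. Fatou's lemma gives $\liminf_j\Omega(p_{f,K_j})\ge\Omega(p_{f,K})$. \eop

\subsection*{Convex position}
\noindent\textbf{Proof of Theorem \ref{efron}}\medskip

We split a configuration into its extreme points and the rest, as in Baldin \& Rei\ss{} (2016) and Last \& Molchanov (2022). Let $\mu$ be the law with density $f$. Take densities with respect to the measure $\sum_N\mu^{\otimes N}/N!$ on finite configurations in $D$. For a configuration of $N$ points, let $H$ be its convex hull and $k$ the number of vertices of $H$.

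The law $P_L$ of the Poisson process with intensity $tf1_L$ has density $t^Ne^{-t\mu(L)}1\{H\subset L\}$. For $z>0$, let $Q_z$ have density
$$Z(z)^{-1}z^k\,t^{N-k}e^{-t\mu(H)} .$$
Given the vertices, integration over the other points contributes the factor $e^{-t\mu(H)}\sum_j\{t\mu(H)\}^j/j!=1$. Hence $Q_z$ is a probability measure.

The supremum of the densities of $P_L$ over $L\in\cK(D)$ is $t^Ne^{-t\mu(H)}$. The same supremum is obtained from the countably many bodies that are intersections of $D$ with rational polytopes. Its integral is $Z(t)$, which proves the formula for $\rho_\infty$.

Under $P_L$ we have
$$\log\frac{dP_L}{dQ_{t/e}}=\log Z(t/e)+k-t\mu(L\setminus H).$$
A point is a vertex exactly when it lies outside the hull of the others. Mecke's formula therefore gives the Poisson form of Efron's identity, $Ek=tE\mu(L\setminus H)$. So $I_1(P_L\|Q_{t/e})=\log Z(t/e)$ for every $L$, which proves the bound for $\rho_1$.

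The nonempty compact convex subsets of $D$ form a compact space. Lemma \ref{local}, a finite cover and (R2) give
$$\rho_q(tf;\cK(D))\sim a_q\,\Omega^*(f)\,t^\alpha\qquad(q=1,\infty),$$
where $0<\Omega^*(f)<\infty$. The remaining assertions follow. \eop

\noindent\textbf{Proof of Theorem \ref{sylvester}}\medskip

Put $\Lambda:=a_\infty\Omega^*(f)$ and $b:=1/\alpha-1=2/(d-1)$. Define
$$u_k:=\frac1k\log\pi_k+b\log k,\qquad u:=\frac1\alpha\log(e\alpha\Lambda)-1 .$$
We must show that $u_k\to u$. The function $t\mapsto\Lambda t^\alpha-k\log t$ is smallest at $t_k:=\{k/(\alpha\Lambda)\}^{1/\alpha}$. Stirling's formula gives
\begin{equation}\label{stirling}
\log\frac{\pi_k}{k!}=\Lambda t_k^\alpha-k\log t_k+k(u_k-u)+o(k).
\end{equation}
Since $t_k^k\pi_k/k!\le Z(t_k)$ and $\log Z(t)\sim\Lambda t^\alpha$, we get $\limsup_ku_k\le u$.

For the lower bound, give the integer $k$ the probability $t^k\pi_k/\{k!Z(t)\}$. Then for every real $s$,
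$$t^{-\alpha}\log Ee^{sk}=t^{-\alpha}\log\frac{Z(te^s)}{Z(t)}\to\Lambda(e^{\alpha s}-1).$$
By Chernoff's bound, $k/t^\alpha\to\alpha\Lambda$ in probability. Fix $\varepsilon>0$, and choose $t$ with $\alpha\Lambda t^\alpha=(1+2\varepsilon)n$. For large $n$, some $k=k(n)\in[(1+\varepsilon)n,(1+3\varepsilon)n]$ has probability at least $n^{-2}$. For this $k$,
$$\log\frac{\pi_k}{k!}\ge\Lambda t^\alpha-k\log t-o(n)\ge\Lambda t_k^\alpha-k\log t_k-o(n).$$
Hence $u_{k(n)}\to u$ by \eqref{stirling}.

Put $j:=k-n\in[\varepsilon n,3\varepsilon n]$. Subsets of a set in convex position are in convex position, so $\pi_k\le\pi_n\pi_j$. Therefore
$$nu_n\ge ku_k-ju_j-b\,(k\log k-n\log n-j\log j)\ge nu-o(n)-b\,k\,h(j/k),$$
where $h$ is the binary entropy function. Letting $n\to\infty$ and then $\varepsilon\to0$ gives $\liminf_nu_n\ge u$. This proves the limit.

Next, $\Omega(f,\cdot)$ is upper semicontinuous on the nonempty compact convex sets. Indeed, if $K_j\to K$, then $\cK_\delta(K)$ contains a neighborhood of $K_j$ for large $j$, and we compare \eqref{low} at $K_j$ with \eqref{up} at $K$. So $\Omega^*(f)$ is attained.

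Let $\mathcal A$ be the compact family of those compact convex subsets of $D$ whose distance from every maximizer is at least $\varepsilon$. We may assume that it is nonempty. Then $\max_{\mathcal A}\Omega(f,\cdot)<\Omega^*(f)$. By \eqref{up} and (R2), there are $\Lambda'<\Lambda$ and an open neighborhood $\mathcal O$ of $\mathcal A$ whose bodies satisfy $\rho_\infty(tf;\mathcal O)\le\Lambda't^\alpha$ for large $t$.

If $H\in\mathcal A$, the supremum of the densities of $P_L$ over the rational polytopes $L\in\mathcal O$ is $t^Ne^{-t\mu(H)}$. Integrating over the configurations with $n$ vertices and $H\in\mathcal A$ gives
$$\frac{t^n}{n!}\,P[\text{the $n$ points are in convex position and their hull is in }\mathcal A]\le e^{\Lambda't^\alpha}.$$
Take $t=t_n$. By \eqref{stirling} and $u_n\to u$, we have $t_n^n\pi_n/n!=\exp\{\Lambda t_n^\alpha+o(n)\}$. The conditional probability that the hull is in $\mathcal A$ is therefore at most
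$$\exp\Bigl\{-\frac{\Lambda-\Lambda'}{\alpha\Lambda}\,n+o(n)\Bigr\}.$$
This completes the proof. \eop

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Baldin, N. \& Rei\ss, M. (2016). Unbiased estimation of the volume of a convex body. {\it Stochastic Process. Appl.} 126.

B\'ar\'any, I. (1999). Sylvester's question: the probability that $n$ points are in convex position. {\it Ann. Probab.} 27.

B\'ar\'any, I. (2001). A note on Sylvester's four-point problem. {\it Studia Sci. Math. Hungar.} 38.

Berry, T. \& Sauer, T. (2017). Density estimation on manifolds with boundary. {\it Comput. Statist. Data Anal.} 107.

Bertin, K., Klutchnikoff, N. \& Ouimet, F. (2023). A new adaptive local polynomial density estimation procedure on complicated domains. arXiv:2308.01156.

Bilodeau, B., Foster, D. J. \& Roy, D. M. (2020). Tight bounds on minimax regret under logarithmic loss via self-concordance. arXiv:2007.01160.

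B\"or\"oczky, K. J., Fodor, F. \& Hug, D. (2010). The mean width of random polytopes circumscribed around a convex body. {\it J. London Math. Soc.} 81. arXiv:0901.3419.

Bronshtein, E. M. (1976). $\varepsilon$-entropy of convex sets and functions. {\it Siberian Math. J.} 17.

Cesa-Bianchi, N. \& Lugosi, G. (2001). Worst-case bounds for the logarithmic loss of predictors. {\it Machine Learning} 43.

Clarke, B. S. \& Barron, A. R. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. {\it J. Statist. Plann. Inference} 41.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. {\it J. Approx. Theory} 10.

Efron, B. (1965). The convex hull of a random set of points. {\it Biometrika} 52.

Gruber, P. M. (1993). Asymptotic estimates for best and stepwise approximation of convex bodies II. {\it Forum Math.} 5.

Hall, P. \& Park, B. U. (2002). New methods for bias correction at endpoints and boundaries. {\it Ann. Statist.} 30.

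Hug, D. (1996). Contributions to affine surface area. {\it Manuscripta Math.} 91.

Kemperman, J. H. B. (1974). On the Shannon capacity of an arbitrary channel. {\it Indag. Math.} 36.

Korostelev, A. P., Simar, L. \& Tsybakov, A. B. (1995). Efficient estimation of monotone boundaries. {\it Ann. Statist.} 23.

Last, G. \& Molchanov, I. (2022). Poisson hulls. arXiv:2212.02150.

Mattila, P. (1995). {\it Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.

Moriyama, T. (2017). A new method of joint nonparametric estimation of probability density and its support. arXiv:1704.08015.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Opper, M. \& Haussler, D. (1999). Worst case prediction over sequences under log loss. In {\it The Mathematics of Information Coding, Extraction and Distribution}. Springer.

Rissanen, J. (1996). Fisher information and stochastic complexity. {\it IEEE Trans. Inform. Theory} 42.

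Schneider, R. (2014). {\it Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press.

Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. {\it Probl. Inf. Transm.} 23.

van der Vaart, A. W. \& Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.

Yang, Y. \& Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. {\it Ann. Statist.} 27.
\par}

\end{document}
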